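# Extrapolation as a Rescaling of Time in the Proportional-Integral Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolated proportional-integral projected gradient method (xPIPG) solves a conic program, or proves it infeasible, by stretching every step of its predecessor PIPG by a factor $\rho$. It has been observed to run about twice as fast as PIPG. We prove that, for strongly convex objectives, this speedup is a rescaling of time that holds instance by instance. For any convex constraints and any $\rho\in[1,2]$, iterate $k$ of xPIPG stays within $O(\sqrt\kappa)$ initial step lengths of iterate $\rho k$ of PIPG, for all $k$. Here $\kappa$ depends only on the objective and the primal step size, and the order $\sqrt\kappa$ is sharp. On every slowly converging polyhedral instance, including degenerate and infeasible ones, the convergence factors obey the exact law $1-\lambda(\rho)=\rho(1-\lambda(1))$ up to an explicit value of $\rho$ close to two. The same law holds for second-order cone and semidefinite constraints when the primal-dual solution is unique.

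## I. Introduction

A conic program with a convex quadratic objective has the form

$$
\underset{z}{\text{minimize}}\ \ \tfrac12 z^\top Pz+q^\top z\qquad\text{subject to}\ \ Hz-g\in\mathbb K,\ \ z\in\mathbb D, \tag{1}
$$

where $\mathbb K\subseteq\mathbb R^m$ is a closed convex cone and $\mathbb D\subseteq\mathbb R^n$ is a closed convex set. Yu, Elango, Açıkmeşe, and Topcu [1] introduced xPIPG for this problem. It multiplies each step of PIPG [2] by a factor $\rho$, and it detects infeasibility whenever $\rho\in(0,2)$.

On feasible and infeasible optimal control problems, [1] found xPIPG with $\rho\in[1.5,1.9]$ about twice as fast as PIPG. The averaged-operator theory used there does not explain this. Its bound on the squared residual is proportional to $1/(\rho(2-\rho))$ [3], and so is best without extrapolation. We ask whether the observation is a theorem: *on a given instance, is xPIPG simply PIPG played $\rho$ times faster?*

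Known global results on extrapolation concern bounds over a class of problems. They include the ergodic bound of [4], linear rates for smooth and strongly convex functions [5], and tight sublinear bounds for the relaxed proximal-point [6] and Douglas–Rachford [7] methods. None of them relates two runs on the same instance.

Known instance-wise results use the eigenvalues of a linear iteration. They treat two subspaces [8], or linearize the iteration under a nondegeneracy condition [9]. For saddle-point matrices with a definite leading block, the eigenvalues near zero are real [10], which suggests a speedup by $\rho$. At a degenerate solution, however, the iteration has no linearization, and recent work on that case gives upper bounds on the rate [11].

The closest precedent for comparing whole trajectories comes from the discretization of monotone flows. The general error bound grows like the square root of time [12]. Rulla [13] removed this growth for subgradient flows, and Nochetto, Savaré, and Verdi [14] also covered angle-bounded operators. The primal-dual operator of (1) belongs to neither class, even when $P\succ0$.

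We answer the question for $P\succ0$, in two senses. Theorem 1 shows that runs with different $\rho$ follow one curve, uniformly in time, and compares their iteration counts. It requires neither feasibility nor Lagrange multipliers. It also extends infeasibility detection to $\rho=2$. Theorem 2 gives the exact dependence of the asymptotic convergence factor on $\rho$, without strict complementarity.

We apply both results to the benchmark of [1]. A scalar example shows that the dependence on $\kappa$ in the trajectory bound and in Theorem 2 has the right order, and that $P\succ0$ cannot be dropped.

## II. Notation and preliminaries

We write $\pi_{\mathbb D}$ for the projection onto $\mathbb D$, $N_{\mathbb D}$ for its normal cone, and $\mathbb K^\circ$ for the polar cone of $\mathbb K$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Polyhedra, second-order cones, and semidefinite cones are semialgebraic.

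We fix step sizes $\alpha,\beta>0$ with $\alpha(\|P\|+\beta\|H\|^2)<1$. Then

$$
M=\begin{bmatrix}\frac1\alpha I-P&-H^\top\\-H&\frac1\beta I\end{bmatrix}
$$

is positive definite. **Inner products and norms on $\mathbb R^{n+m}$ are always weighted by $M$.** Those on $\mathbb R^n$ and $\mathbb R^m$ are Euclidean, and $\|z\|_P^2=z^\top Pz$.

For $\zeta=(\xi,\eta)\in\mathbb R^{n+m}$, define $y(\zeta)=(z,w)$ and the *residual* $r(\zeta)$ by

$$
z=\pi_{\mathbb D}[\xi-\alpha(P\xi+q+H^\top\eta)],\quad w=\pi_{\mathbb K^\circ}[\eta+\beta(H(2z-\xi)-g)],\quad r(\zeta)=\zeta-y(\zeta). \tag{2}
$$

The zeros of $r$ are the *primal-dual solutions* of (1), that is, the pairs satisfying its Karush–Kuhn–Tucker conditions. A *run with parameter $\rho$* is a sequence

$$
\zeta^{k+1}=\zeta^k-\rho\,r(\zeta^k),\qquad k=0,1,\dots \tag{3}
$$

We write $y^k=y(\zeta^k)$ and $r^k=r(\zeta^k)$. Up to a shift of indices, (3) is xPIPG, and the case $\rho=1$ is PIPG.

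The map $r$ is firmly nonexpansive [1, Lem. 2]. We use the following facts about such maps.

**Lemma 1** ([15], [16], [17, Ch. 5]). *Let $r$ be any firmly nonexpansive map on $\mathbb R^{n+m}$. The closure of its range is convex, and so has a unique element $v$ of least norm. If $\rho\in(0,2)$, every sequence (3) satisfies $r(\zeta^k)\to v$. If in addition $r$ has a zero, then $\zeta^k$ converges to a zero of $r$.*

From now on $v$ denotes this vector for the map in (2). By [1, Thm. 1], $y^{k+1}-y^k\to-\rho v$ for $\rho\in(0,2)$, and a nonzero limit proves primal or dual infeasibility.

## III. Extrapolation as a rescaling of time

All our results use the following assumption.

**Assumption 1.** *The set $\mathbb D$ and the cone $\mathbb K$ are nonempty, closed, and convex. The matrix $P$ is symmetric with smallest eigenvalue $\mu>0$.*

We let $\kappa=1/(\alpha\mu)$, so that $\kappa>1$. With $(z,w)=y(\zeta)$, define

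$$
\begin{aligned}
L(z,w)&=\tfrac12\|z\|_P^2+\langle q,z\rangle+\langle Hz-g,w\rangle, & p(\zeta)&=(z,0),\\
E(\zeta)&=\tfrac12\|r(\zeta)\|^2-L(z,w), & F(\zeta)&=\tfrac1{2\alpha}\|z\|^2+\langle q,z\rangle .
\end{aligned}
$$

Under the equivalence in [18], $E$ is the Douglas–Rachford envelope [19] of the dual problem.

Given two points $\zeta,\zeta'$ and any function $f$ of $\zeta$, we write $\Delta f=f(\zeta')-f(\zeta)$ and $\overline f=\frac12(f(\zeta)+f(\zeta'))$. We also let

$$
\Gamma(\zeta,\zeta')=\langle\Delta r,\Delta y\rangle=\langle\Delta r,\Delta\zeta\rangle-\|\Delta r\|^2 .
$$

The residual is not a gradient. The next lemma measures how far it is from being one.

**Lemma 2.** *Suppose that Assumption 1 holds. The map $p$ is cyclically monotone, and for all $\zeta,\zeta'$, with $\Gamma=\Gamma(\zeta,\zeta')$,*

$$
\|\Delta z\|_P^2\le\Gamma,\qquad \|\Delta p\|^2\le(\kappa-1)\|\Delta z\|_P^2, \tag{4a}
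$$
$$
\|\Delta p\|^2\le\langle\Delta p,\Delta\zeta\rangle\le\kappa\Gamma, \tag{4b}
$$
$$
\big|\Delta E-\langle\overline r,\Delta\zeta-2\Delta p\rangle\big|\le\tfrac12\big(\Gamma-\|\Delta z\|_P^2\big), \tag{4c}
$$
$$
\big|\Delta F-\langle\overline\zeta,\Delta p\rangle\big|\le\tfrac12\Gamma. \tag{4d}
$$

*Proof.* See Appendix A.

Our first main result compares two runs from the same initial point $\zeta^0$. Let $k_\rho(\epsilon)$ be the first index at which the run with parameter $\rho$ has $\|r^k\|\le\epsilon$, or $\infty$ if there is none.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\{\zeta^k\}$ and $\{\tilde\zeta^k\}$ be runs from the same initial point, with parameters $\rho,\tilde\rho\in[1,2]$. For all $k,l\ge0$,*

$$
\|y^k-\tilde y^l\|\le\big(6\sqrt\kappa+|\rho k-\tilde\rho l|\big)\|r^0\|. \tag{5}
$$

*Furthermore, if $\rho<2$, then for all $\epsilon\ge0$ and $\delta>0$,*

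$$
\rho\,k_\rho(\epsilon+\delta)\le\tilde\rho\,k_{\tilde\rho}(\epsilon)+\Big(200\kappa+\frac8{2-\rho}\Big)\frac{\|r^0\|}{\delta}. \tag{6}
$$

*Proof.* See Appendix B.

No distance to a solution appears in (5), and both runs may be unbounded. Inequality (6) applies in both directions between xPIPG and PIPG. For tolerances fixed relative to $\|r^0\|$, its last term is the same for all instances with the same $\kappa$, while the iteration counts can be arbitrarily large. Up to that term and the slack $\delta$, extrapolation therefore divides the iteration count by exactly $\rho$.

The value $\rho=2$ is excluded from [1, Thm. 1], and $r^k$ need not converge there (see Section IV). The differences of projected iterates, which are what the test in [1] examines, do converge.

**Corollary 1.** *Suppose that Assumption 1 holds and $\rho=2$. Then $y^{k+1}-y^k\to-2v$. Hence xPIPG generates a proof of infeasibility whenever PIPG does.*

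*Proof.* See Appendix B.

Related results for the Peaceman–Rachford method assume that a perturbed problem has a solution [20]. Corollary 1 needs no such assumption.

Inequality (6) loses its force as $\epsilon,\delta\to0$, so the asymptotic regime needs another tool. The next lemma replaces the eigenvalue analysis of a linearization. As in the mixed potentials of Brayton and Moser [21], it adds a squared velocity to an indefinite potential.

**Lemma 3.** *Suppose that Assumption 1 holds and that $\mathbb D$ and $\mathbb K$ are semialgebraic. At any point $\zeta^\star$, the maps $r$ and $p$ have directional derivatives $\dot r$ and $\dot p$, and $r(\zeta^\star+x)=r(\zeta^\star)+\dot r(x)+o(\|x\|)$. For $\sigma\in[0,\frac1{4\kappa}]$, let*

$$
Q_\sigma(x)=\langle\dot r(x)-\sigma x,\;x-2\dot p(x)\rangle+2\kappa\|\dot r(x)-\sigma x\|^2 .
$$

*Let $\Sigma$ be the set of $\sigma\in[0,\frac1{4\kappa}]$ such that $\dot r(x)=\sigma x$ for some $x\ne0$. Then:*

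1. *If $0<\rho<2/(1+\sigma)$, then for all $x$,*
$$
Q_\sigma(x-\rho\dot r(x))\le(1-\rho\sigma)^2Q_\sigma(x)-\tfrac\rho2(2-\rho-\rho\sigma)\|\dot r(x)-\sigma x\|^2. \tag{7}
$$
2. *If $x\neq0$ and $\dot r(x)=\sigma_0x$ with $0\le\sigma_0<\sigma$, then $Q_\sigma(x)<0$.*
3. *The set $\Sigma$ has empty interior.*

*Proof.* See Appendix C.

We call $\limsup_k\|r^k-v\|^{1/k}$ the *rate* of a run. The *convergence factor* $\lambda(\rho)$ of an instance is the supremum of this rate over all initial points.

**Theorem 2.** *Suppose that Assumption 1 holds, together with one of the following:*

- *(a) $\mathbb D$ and $\mathbb K$ are polyhedral;*
- *(b) $\mathbb D$ and $\mathbb K$ are semialgebraic, and (1) has exactly one primal-dual solution.*

*Let $\sigma_\star=\min\{1-\lambda(1),\frac1{4\kappa}\}$. Then*

$$
\lambda(\rho)\le\max\{1-\rho\sigma_\star,\ \rho-1\}\qquad\text{for all }\rho\in(0,2). \tag{8}
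$$

*Furthermore, if $\lambda(1)>1-\frac1{4\kappa}$, then*

$$
1-\lambda(\rho)=\rho\,\big(1-\lambda(1)\big)\qquad\text{for all }0<\rho<\frac2{2-\lambda(1)}. \tag{9}
$$

*Proof.* See Appendix D.

Case (a) allows infeasibility, nonunique multipliers, and failure of strict complementarity. When (9) applies with $\rho\ge1$ and $\lambda(1)<1$, extrapolation multiplies the worst-case number of digits gained per iteration by $\ln(1-\rho\sigma_\star)/\ln(1-\sigma_\star)$. This ratio is at least $\rho$, and it equals $\rho+O(\sigma_\star)$.

## IV. Examples

### A. Oscillating masses

The benchmark in [1] has $P=I$ and $\mathbb K=\{0\}$, and $\mathbb D$ is a box. Both theorems apply to its feasible and infeasible instances, with $\kappa=1/\alpha$. Since $\|H\|$ is bounded independently of the horizon and the number of masses, one value of $\kappa$ serves for all problem sizes.

The box fixes the initial state, so $\mathbb D$ lies in a hyperplane $\langle c,z\rangle=c_0$. By (3),

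$$
\langle c,\xi^k-z^k\rangle=(1-\rho)^k(\langle c,\xi^0\rangle-c_0).
$$

Thus $\lambda(\rho)\ge|1-\rho|$, and $r^k$ can oscillate forever when $\rho=2$. On every instance with $\lambda(1)>1-\alpha/4$, Theorem 2 now determines the whole curve:

$$
\lambda(\rho)=\max\{1-\rho(1-\lambda(1)),\ \rho-1\},\qquad\rho\in(0,2).
$$

We have $\lambda(1)<1$ here (Appendix D, Step 3). The best parameter is therefore $\rho=2/(2-\lambda(1))$, and it gives the factor $\lambda(1)/(2-\lambda(1))$.

### B. A scalar problem

Let $n=m=1$, $\mathbb D=\mathbb R$, $\mathbb K=\{0\}$, $P=\mu\ge0$, $H=h>0$, $q=g=0$, and $\alpha=\beta=1$, with $\mu+h^2<1$. Then

$$
r(\zeta)=R\zeta,\qquad R=\begin{bmatrix}\mu&h\\2\mu h-h&2h^2\end{bmatrix}.
$$

The matrix $R$ has trace $\mu+2h^2$ and determinant $h^2$. If $\mu+2h^2<2h$, its eigenvalues are not real, and

$$
\lambda(\rho)^2=\det(I-\rho R)=1-\rho\mu-\rho(2-\rho)h^2. \tag{10}
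$$

If $\mu\le h^2$ and $h\to0$, then $M\to I$ and $R/h$ tends to a rotation by a right angle. The eigenvectors of $R$ become orthogonal. Hence, uniformly in $k$,

$$
\|\zeta^k\|=(1+o(1))\lambda(\rho)^k\|\zeta^0\|,\qquad\|r^k\|=(1+o(1))h\|\zeta^k\|. \tag{11}
$$

We fix $\rho\in(1,2)$ and make three choices of $\mu$.

*The order $\sqrt\kappa$ in (5) is sharp.* Let $\mu=h^2$, $k=\lfloor\kappa/\rho\rfloor$, $\tilde\rho=1$, and $l=\lfloor\kappa\rfloor$. Then $|\rho k-l|\le2$, while (10) and (11) give

$$
\|y^k-\tilde y^l\|\ge\big(e^{-(3-\rho)/2}-e^{-1}-o(1)\big)\sqrt\kappa\,\|r^0\|.
$$

*The constant $\frac14$ in Theorem 2 cannot be raised above $\frac12$.* Let $\mu=h\to0$. By (10), $1-\lambda(1)=(\frac12+o(1))/\kappa$. Here $\lambda(\rho)=|1-\rho\sigma|$ for a nonreal eigenvalue $\sigma$. This is strictly convex in $\rho$, so (9) fails.

*Strong convexity is needed.* Let $\mu=0$ and $h\to0$. By (10) and (11), xPIPG needs $1/(\rho(2-\rho))+o(1)$ times as many iterations as PIPG to reduce the residual by any fixed factor. Extrapolation now slows the method down. After rescaling, this example occurs for every singular $P$, with $\mathbb D$ a line in the kernel of $P$.

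## V. Conclusions

For strongly convex conic programs, extrapolation changes the speed at which PIPG follows its trajectory and leaves the trajectory nearly unchanged. This gives an instance-wise explanation of the speedup observed in [1], and a formula for the best parameter on slow optimal control instances.

The numerical constants in Theorem 1 are not optimized, and the best threshold constant in Theorem 2 is located only between $\frac14$ and $\frac12$. We also do not know whether (9) holds for nonpolyhedral problems that are infeasible or have several multipliers.

## Appendix A: Proof of Lemma 2

Let $\omega=\xi-\alpha(P\xi+q+H^\top\eta)$. The projections in (2) give the normal vectors

$$
a=\tfrac1\alpha(\omega-z)\in N_{\mathbb D}(z),\qquad b=\tfrac1\beta(\eta-w)+H(2z-\xi)-g\in N_{\mathbb K^\circ}(w).
$$

Substitution shows that, for all $x\in\mathbb R^n$,

$$
Mr=(\nabla_zL+a,\ -\nabla_wL+b),\qquad\langle(x,0),\zeta\rangle=\langle x,\tfrac1\alpha\omega+q\rangle=\langle x,a+\tfrac1\alpha z+q\rangle. \tag{12}
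$$

Since $\langle a(\zeta),\Delta z\rangle\le0\le\langle a(\zeta'),\Delta z\rangle$, and likewise for $b$, we have

$$
|\langle\overline a,\Delta z\rangle|\le\tfrac12\langle\Delta a,\Delta z\rangle,\qquad|\langle\overline b,\Delta w\rangle|\le\tfrac12\langle\Delta b,\Delta w\rangle. \tag{13}
$$

By (12) and the definition of $M$,

$$
\begin{aligned}
\Gamma&=\|\Delta z\|_P^2+\langle\Delta a,\Delta z\rangle+\langle\Delta b,\Delta w\rangle,\\
\langle\Delta p,\Delta\zeta\rangle&=\tfrac1\alpha\|\Delta z\|^2+\langle\Delta a,\Delta z\rangle,\\
\|\Delta p\|^2&=\tfrac1\alpha\|\Delta z\|^2-\|\Delta z\|_P^2 .
\end{aligned}
$$

Together with $\frac1\alpha\|\Delta z\|^2\le\kappa\|\Delta z\|_P^2$, these identities prove (4a) and (4b).

The trapezoidal rule is exact for the quadratic $L$, so $\Delta L=\langle\overline{\nabla_zL},\Delta z\rangle+\langle\overline{\nabla_wL},\Delta w\rangle$. Using (12), we get

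$$
-\Delta L=\langle\overline r,\Delta y-2\Delta p\rangle+\langle\overline a,\Delta z\rangle-\langle\overline b,\Delta w\rangle .
$$

Adding $\Delta(\frac12\|r\|^2)=\langle\overline r,\Delta r\rangle$ and applying (13) proves (4c). In the same way, $\langle\overline\zeta,\Delta p\rangle=\Delta F+\langle\overline a,\Delta z\rangle$, which proves (4d).

Finally, for a cycle $\zeta_0,\dots,\zeta_N=\zeta_0$, (12) gives

$$
\sum_i\langle p(\zeta_i),\zeta_{i+1}-\zeta_i\rangle=\tfrac1\alpha\sum_i\langle\pi_{\mathbb D}[\omega_i],\omega_{i+1}-\omega_i\rangle .
$$

This sum is nonpositive because $\pi_{\mathbb D}$ is the gradient of a convex function. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

We compare each run with the solution of a differential equation that does not involve $\rho$. Throughout, $\ell=\|r^0\|$.

**Step 1: two-point estimates.** For any two points and any $h\in(0,2]$,

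$$
\|\Delta\zeta-h\Delta r\|^2=\|\Delta\zeta\|^2-2h\Gamma-h(2-h)\|\Delta r\|^2\le\|\Delta\zeta\|^2. \tag{14}
$$

Taking $\zeta'=\zeta-hr(\zeta)$ shows that such a step does not increase $\|r\|$.

We have $\langle\overline r,\Delta\zeta\rangle=\langle r(\zeta),\Delta\zeta\rangle+\frac12(\Gamma+\|\Delta r\|^2)$. Hence (4c) gives

$$
\tfrac12\|\Delta r\|^2+\tfrac12\|\Delta z\|_P^2\ \le\ \Delta E-\langle r(\zeta),\Delta\zeta\rangle+2\langle\overline r,\Delta p\rangle\ \le\ \Gamma+\tfrac12\|\Delta r\|^2. \tag{15}
$$

By (4a), $2\langle\overline r,\Delta p\rangle\le\frac12\|\Delta z\|_P^2+2(\kappa-1)\|\overline r\|^2$. The left inequality in (15) therefore yields

$$
E(\zeta)-E(\zeta')\le\|r(\zeta)\|\,\|\Delta\zeta\|+2(\kappa-1)\|\overline r\|^2. \tag{16}
$$

If $\zeta'=\zeta-hr(\zeta)$ with $h\in(0,2]$, then (4b) gives

$$
-2\langle\overline r,\Delta p\rangle=\tfrac2h\langle\Delta\zeta,\Delta p\rangle-\langle\Delta r,\Delta p\rangle\ge\|\Delta p\|^2-\langle\Delta r,\Delta p\rangle\ge-\tfrac14\|\Delta r\|^2 .
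$$

For such a step, (15) gives $E(\zeta)-E(\zeta')\le h\|r(\zeta)\|^2$.

**Step 2: the common curve.** Let $\hat\zeta$ solve $\frac{d}{dt}\hat\zeta=-r(\hat\zeta)$ with $\hat\zeta(0)=\zeta^0$, and write $\hat r=r(\hat\zeta)$ and $\hat y=y(\hat\zeta)$. Since $r$ is Lipschitz, Euler's method converges to $\hat\zeta$ uniformly on bounded intervals. Summing the last inequality of Step 1 over Euler steps and letting $h\to0$ gives

$$
E(\zeta^0)-E(\hat\zeta(T))\le\int_0^T\|\hat r\|^2dt. \tag{17}
$$

The same limit shows that $\|\hat r\|$ is nonincreasing.

**Step 3: energy along a run.** Let

$$
s^j=r^j+\tfrac1\rho(r^{j+1}-r^j),\qquad\Gamma_j=\Gamma(\zeta^j,\zeta^{j+1}),\qquad\Gamma_j'=\Gamma(\zeta^j,\zeta^{j+2}).
$$

Then $y^{j+1}=y^j-\rho s^j$. Apply (14) with $h=\rho$ to the pairs $(\zeta^j,\zeta^{j+1})$ and $(\zeta^j,\zeta^{j+2})$, and telescope. This gives

$$
\sum_{j\ge0}\big(2\Gamma_j+(2-\rho)\|r^{j+1}-r^j\|^2\big)\le\rho\ell^2,\qquad\sum_{j\ge0}\Gamma_j'\le\frac{\|\zeta^2-\zeta^0\|^2}{2\rho}\le2\rho\ell^2. \tag{18}
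$$

Expanding the square in $\|s^j\|^2$ gives

$$
\rho\|s^j\|^2=\rho\|r^j\|^2-\tfrac1\rho\big(2\Gamma_j+\|r^{j+1}-r^j\|^2\big). \tag{19}
$$

Write $p^j=p(\zeta^j)$. Since $\rho\le2$, the right inequality in (15) and (19) imply

$$
\rho\|s^j\|^2\le E(\zeta^j)-E(\zeta^{j+1})+\tfrac1\rho\langle p^{j+1}-p^j,\zeta^{j+2}-\zeta^j\rangle .
$$

Cyclic monotonicity of $p$ on $\zeta^j,\zeta^{j+1},\zeta^{j+2}$ reads

$$
-\langle p^{j+2}-p^{j+1},\zeta^{j+2}-\zeta^j\rangle\le\langle p^{j+1}-p^j,\zeta^{j+1}-\zeta^j\rangle .
$$

Add $\langle p^{j+2}-p^j,\zeta^{j+2}-\zeta^j\rangle$ to both sides and use (4b) twice. We obtain $\langle p^{j+1}-p^j,\zeta^{j+2}-\zeta^j\rangle\le\kappa(\Gamma_j+\Gamma_j')$. By (18),

$$
\sum_{j<k}\rho\|s^j\|^2\le E(\zeta^0)-E(\zeta^k)+\tfrac52\kappa\ell^2. \tag{20}
$$

**Step 4: proof of (5).** For $t=\rho j+\tau$ with $\tau\in[0,\rho]$, let $Y(t)=y^j-\tau s^j$. This is the piecewise linear interpolant of the points $y^j$.

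The pair $(y^j-s^j,\,s^j)$ is the convex combination of $(y^j,r^j)$ and $(y^{j+1},r^{j+1})$ with weights $1-\theta$ and $\theta=1/\rho$. Therefore

$$
\langle s^j-\hat r,\ y^j-s^j-\hat y\rangle=(1-\theta)\Gamma(\hat\zeta,\zeta^j)+\theta\,\Gamma(\hat\zeta,\zeta^{j+1})-\theta(1-\theta)\Gamma_j\ge-\tfrac14\Gamma_j .
$$

Since $Y-\hat\zeta=(y^j-s^j-\hat y)+(s^j-\hat r)-\tau s^j$, it follows that

$$
\tfrac d{dt}\|Y-\hat\zeta\|^2\le\tfrac12\Gamma_j-(2-\tau)\|s^j-\hat r\|^2+\tau\big(\|s^j\|^2-\|\hat r\|^2\big).
$$

We drop the middle term, as $\tau\le2$. We then integrate with the weight $\tau$ replaced by its mean $\rho/2$. Because $\|\hat r\|$ is nonincreasing, the replacement costs at most

$$
\int_0^\rho(\tfrac\rho2-\tau)\|\hat r(\rho j+\tau)\|^2d\tau\le\tfrac{\rho^2}8\big(\|\hat r(\rho j)\|^2-\|\hat r(\rho j+\rho)\|^2\big)
$$

on the $j$-th interval, and at most $\ell^2/2$ in total. By (18), the terms $\frac12\Gamma_j$ contribute at most $\ell^2$. Also $\|Y(0)-\hat\zeta(0)\|=\ell$. With $d_k=\|y^k-\hat\zeta(\rho k)\|$, we conclude that

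$$
d_k^2\le\tfrac52\ell^2+\tfrac\rho2I_k,\qquad I_k:=\sum_{j<k}\rho\|s^j\|^2-\int_0^{\rho k}\|\hat r\|^2dt. \tag{21}
$$

Now combine (17), (20), and (16), using $\|\zeta^k-\hat\zeta(\rho k)\|\le d_k+\ell$:

$$
I_k\le E(\hat\zeta(\rho k))-E(\zeta^k)+\tfrac52\kappa\ell^2\le\ell d_k+(\tfrac92\kappa-1)\ell^2. \tag{22}
$$

Thus $d_k^2\le\ell d_k+6\kappa\ell^2$, which forces $d_k\le3\sqrt\kappa\,\ell$. The same bound holds for the second run, and $\hat\zeta$ has speed at most $\ell$. The triangle inequality proves (5).

**Step 5: proof of (6).** We may assume that $T=\tilde\rho k_{\tilde\rho}(\epsilon)$ is finite and that $\epsilon+\delta<\ell$.

Let $i<j$ with $\rho i\ge T$. Round $\rho i$ and $\rho j$ to nearest multiples of $\tilde\rho$. Each moves by at most one and stays at least $T$. By (5), $\zeta^i$ and $\zeta^j$ lie within $(6\sqrt\kappa+3)\ell\le9\kappa\ell$ of the corresponding iterates of the second run. That run has residual at most $\epsilon$ from time $T$ on. Hence

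$$
\|\zeta^j-\zeta^i\|\le\epsilon\rho(j-i)+20\kappa\ell .
$$

Apply (18)–(20) to the run restarted at $\zeta^i$. Since $2-\rho\le1$, the subtracted terms in (19) sum to at most $\|r^i\|^2/(2-\rho)$. Using also (16), we obtain

$$
\rho(j-i)\|r^{j-1}\|^2\le E(\zeta^i)-E(\zeta^j)+\Big(\tfrac52\kappa+\tfrac1{2-\rho}\Big)\|r^i\|^2\le\|r^i\|\big(\epsilon\rho(j-i)+C\big), \tag{23}
$$

where $C=(\frac{49}2\kappa+\frac1{2-\rho})\ell$.

Let $e_i=\|r^i\|-\epsilon$. If $e_i>0$ and $e_{j-1}\ge\frac34e_i$, then

$$
\|r^{j-1}\|^2-\epsilon\|r^i\|\ge\tfrac12\epsilon e_i+\tfrac9{16}e_i^2\ge\tfrac12e_i\|r^i\|,
$$

so (23) gives $\rho(j-i)\le2C/e_i$. In particular, the first index $j>i$ with $e_j<\frac34e_i$ exists and satisfies this bound.

Start from $i=\lceil T/\rho\rceil$ and repeat this reduction while $e_i>\delta$. The bounds $2C/e_i$ sum to at most $\frac{2C}\delta\sum_{l\ge0}(\frac34)^l=8C/\delta$. Thus $\rho k_\rho(\epsilon+\delta)\le T+2+8C/\delta$. Since $2\le2\kappa\ell/\delta$, this proves (6).

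**Step 6: proof of Corollary 1.** By (21), (22), and $d_k\le3\sqrt\kappa\,\ell$, the sequence $I_k$ is bounded above and below for every parameter in $[1,2]$. Compare $\rho=2$ with $\tilde\rho=1$, for which $\tilde s^j=\tilde r^{j+1}\to v$. This gives $\frac1k\sum_{j<k}\|s^j\|^2\to\|v\|^2$.

For $\rho=2$, we have $s^j=\frac12(r^j+r^{j+1})=\frac14(\zeta^j-\zeta^{j+2})$. Its norm is nonincreasing by (14), so $\|s^j\|\to\|v\|$. By Lemma 1, $s^j$ lies in a closed convex set whose least-norm element is $v$. Hence $s^j\to v$, and $y^{j+1}-y^j=-2s^j\to-2v$. ∎

## Appendix C: Proof of Lemma 3

We use two facts from [22]. A semialgebraic function of one variable is piecewise differentiable and piecewise monotone. A semialgebraic family of nonempty sets has a semialgebraic selection.

The maps $r$ and $p$ are Lipschitz and semialgebraic. Their difference quotients along a ray are bounded, and so converge by the first fact. By the Lipschitz property, the convergence is uniform over unit directions, which gives the stated expansion. The maps $\dot r$ and $\dot p$ are Lipschitz, semialgebraic, and positively homogeneous.

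For two points $x,x'$, let $\dot\Gamma=\langle\Delta\dot r,\Delta x-\Delta\dot r\rangle$. Passing to the limit in (4a) and (4b) gives

$$
\|\Delta\dot p\|^2\le(\kappa-1)\dot\Gamma,\qquad\langle\Delta\dot p,\Delta x\rangle\le\kappa\dot\Gamma. \tag{24}
$$

**Step 1: approximate symmetry.** By (4c) and (4d), the quantity $\langle\overline r-\sigma\overline\zeta,\Delta\zeta-2\Delta p\rangle$ differs from the increment of $E-\sigma(\frac12\|\zeta\|^2-2F)$ by at most $(\frac12+\sigma)\Gamma$. Summing over the edges of any closed polygon gives

$$
\Big|\sum\langle\overline r-\sigma\overline\zeta,\ \Delta\zeta-2\Delta p\rangle\Big|\le(\tfrac12+\sigma)\sum\Gamma .
$$

Subtracting the constant $r(\zeta^\star)-\sigma\zeta^\star$ from the first factor does not change the sum. Take vertices $\zeta^\star+tx_i$, divide by $t^2$, and let $t\downarrow0$. With $e(x)=\dot r(x)-\sigma x$ and $u(x)=x-2\dot p(x)$, we get $|\sum\langle\overline e,\Delta u\rangle|\le(\frac12+\sigma)\sum\dot\Gamma$.

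Choose the polygon that goes from $0$ to $x$ in $N$ equal steps, then to $x'$ in one step, and back to $0$ in $N$ equal steps. Write $e,u$ and $e',u'$ for the values at $x$ and $x'$. By homogeneity, the two rays contribute $\frac12\langle e,u\rangle$ and $-\frac12\langle e',u'\rangle$ on the left, and $O(1/N)$ on the right. Letting $N\to\infty$ gives

$$
\big|\langle e',u'\rangle-\langle e,u\rangle-\langle e+e',u'-u\rangle\big|=\big|\langle e',u\rangle-\langle e,u'\rangle\big|\le(1+2\sigma)\dot\Gamma. \tag{25}
$$

**Step 2: proof of item 1.** Let $d=-\frac\rho{1-\rho\sigma}e$ and $x'=x+d$. Then $(1-\rho\sigma)x'=x-\rho\dot r(x)$. Define

$$
f=d-\Delta\dot r,\qquad\theta=\tfrac2\rho-1-\sigma>0,\qquad\nu=1-2\kappa\sigma\ge\tfrac12 .
$$

Then $e'-e=\Delta\dot r-\sigma d$ and $e+e'=-f-\theta d$. By (25),

$$
Q_\sigma(x')-Q_\sigma(x)\le-\langle f+\theta d,\,c\rangle+(1+2\sigma)\dot\Gamma,\qquad c:=\nu d-2\Delta\dot p+2\kappa\Delta\dot r .
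$$

We have $\langle f,\Delta\dot r\rangle=\dot\Gamma$, $\langle d,\Delta\dot r\rangle\ge\dot\Gamma$, and $\langle f,d\rangle=\dot\Gamma+\|f\|^2$. Hence (24) gives

$$
\begin{aligned}
\langle d,c\rangle&\ge\nu\|d\|^2-2\kappa\dot\Gamma+2\kappa\dot\Gamma\ge\tfrac12\|d\|^2,\\
\langle f,c\rangle&\ge\tfrac12\dot\Gamma+\tfrac12\|f\|^2-2\langle f,\Delta\dot p\rangle+2\kappa\dot\Gamma\ge(\tfrac12+2\kappa)\dot\Gamma-2\|\Delta\dot p\|^2\ge\tfrac52\dot\Gamma .
\end{aligned}
$$

Since $1+2\sigma\le\frac52$, we obtain $Q_\sigma(x')\le Q_\sigma(x)-\frac\theta2\|d\|^2$. Multiplying by $(1-\rho\sigma)^2$ proves (7).

**Step 3: proof of items 2 and 3.** Suppose that $\dot r(x)=\sigma_0x$ and $\|x\|=1$. Applying (24) to the pair $0,x$ gives

$$
\langle x,u(x)\rangle\ge1-2\kappa\sigma_0. \tag{26}
$$

For $\sigma>\sigma_0$, it follows that $Q_\sigma(x)\le-(\sigma-\sigma_0)(1-2\kappa\sigma)<0$. This proves item 2.

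If $\Sigma$ contained an interval, there would be a semialgebraic selection $\sigma\mapsto x_\sigma$ of unit eigenvectors, differentiable at some interior point $\sigma$. Apply (25) with $x=x_\sigma$ and $x'=x_{\sigma'}$, so that $e=0$ and $e'=(\sigma'-\sigma)x'$. Since $\dot\Gamma\le\frac14\|x'-x\|^2$, we get

$$
|\sigma'-\sigma|\,|\langle x',u(x)\rangle|=O(|\sigma'-\sigma|^2).
$$

Letting $\sigma'\to\sigma$ gives $\langle x,u(x)\rangle=0$, contrary to (26). ∎

## Appendix D: Proof of Theorem 2

**Step 1: localization.** Consider a run with parameter $\rho\in(0,2)$. We show that there are a point $\zeta^\star$ with $r(\zeta^\star)=v$ and a sequence $x^k\to0$ such that, for large $k$,

$$
r^k=r(\zeta^\star+x^k),\qquad x^{k+1}=x^k-\rho\big(r(\zeta^\star+x^k)-v\big). \tag{27}
$$

In case (b), this is Lemma 1 with $v=0$ and $x^k=\zeta^k-\zeta^\star$.

In case (a), $r$ is affine on each closed cell of a finite arrangement of hyperplanes. Its range is therefore closed, so $r(\zeta^\circ)=v$ for some $\zeta^\circ$. By (14), a step with $h\le2$ cannot increase $\|r\|$. Since $v$ is the unique least-norm value, $r(\zeta^\circ-tv)=v$ for all $t\ge0$. By (14) again,

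$$
\|\zeta^k+\rho kv-\zeta^\circ\|\le\|\zeta^0-\zeta^\circ\|.
$$

Let $\mathbb B$ be the closed ball about $\zeta^\circ$ of radius $\|\zeta^0-\zeta^\circ\|+1$. Choose $t_0$ so large that, for $t\ge t_0$, the set $\mathbb B-tv$ meets only those hyperplanes that are parallel to $v$. For each $\zeta\in\mathbb B$, the ray $\{\zeta-tv:t\ge t_0\}$ then lies in a single cell. On this ray $r$ is affine, and it is bounded because $\|r(\zeta-tv)-v\|\le\|\zeta-\zeta^\circ\|$. So $r$ is constant on the ray.

Consequently, for $\rho k\ge t_0$, the points $\chi^k=\zeta^k+(\rho k-t_0)v$ satisfy $r(\chi^k)=r^k$ and $\chi^{k+1}=\chi^k-\rho(r(\chi^k)-v)$. By Lemma 1 applied to $r-v$, they converge to a point $\zeta^\star$ with $r(\zeta^\star)=v$. This proves (27) with $x^k=\chi^k-\zeta^\star$. The choice of $\mathbb B$ and the piecewise affinity of $r$ also give

$$
r(\zeta^\star+x-tv)=v+\dot r(x)\qquad\text{for all small }x\text{ and all }t\ge0. \tag{28}
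$$

In both cases $\|r^k-v\|\le\|x^k\|\le\rho\sum_{j\ge k}\|r^j-v\|$ for large $k$. The rate of the run therefore equals $\limsup_k\|x^k\|^{1/k}$.

**Step 2: a dichotomy.** This step is a nonlinear counterpart of Perron's theorem on difference equations [23]. Apply Lemma 3 at $\zeta^\star$. Let $\sigma\in[0,\frac1{4\kappa}]\setminus\Sigma$ satisfy $\rho(1+\sigma)<2$, and put $\gamma=1-\rho\sigma$.

By compactness and homogeneity, $\|\dot r(x)-\sigma x\|$ is at least a positive multiple of $\|x\|$. Also $|Q_\sigma(x)|=O(\|x\|^2)$, and a perturbation of size $o(\|x\|)$ in the argument on the left of (7) changes that side by $o(\|x\|^2)$. Hence there is $c\in(0,\gamma^2)$ such that every solution of the recursion in (27) satisfies

$$
Q_\sigma(x^{k+1})\le\gamma^2Q_\sigma(x^k)-c\,|Q_\sigma(x^k)|-c\|x^k\|^2 \tag{29}
$$

once $x^k$ lies in a small enough ball about zero. By (14), the sequence never leaves that ball. There are two possibilities.

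- If $Q_\sigma(x^k)<0$ at some such $k$, then $-Q_\sigma$ is multiplied by at least $\gamma^2+c$ at every later step. Hence $\liminf_k\|x^k\|^{1/k}>\gamma$.
- Otherwise $Q_\sigma(x^{k+1})+c\|x^k\|^2\le(\gamma^2-c)Q_\sigma(x^k)$ for all large $k$, with every term nonnegative. Hence $\limsup_k\|x^k\|^{1/k}<\gamma$.

In neither case does the rate equal $1-\rho\sigma$.

**Step 3: transfer between parameters.** Suppose that a run with parameter $\rho$ has rate $1-\rho\sigma>\max\{1-\frac\rho{4\kappa},\rho-1\}$. We claim that

$$
\lambda(\tilde\rho)\ge1-\tilde\rho\sigma\qquad\text{whenever }0<\tilde\rho<2/(1+\sigma). \tag{30}
$$

The hypothesis means that $0\le\sigma<\frac1{4\kappa}$ and $\rho(1+\sigma)<2$. By Step 2, $\sigma\in\Sigma$. Choose $x\neq0$ with $\dot r(x)=\sigma x$; we may scale $x$ to be as small as needed.

In case (b), item 3 of Lemma 3 provides $\sigma'\in(\sigma,\frac1{4\kappa})\setminus\Sigma$, arbitrarily close to $\sigma$, with $\tilde\rho(1+\sigma')<2$. By item 2, $Q_{\sigma'}(x)<0$. The run with parameter $\tilde\rho$ from $\zeta^\star+x$ converges to the unique solution $\zeta^\star$. By the first alternative of Step 2, its rate exceeds $1-\tilde\rho\sigma'$. Letting $\sigma'\downarrow\sigma$ proves (30).

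In case (a), we first check that $\sigma>0$. The map $\dot r$ is piecewise linear. By [24] and homogeneity, the distance from any point $x'$ to the zero set of $\dot r$ is at most a constant times $\|\dot r(x')\|$. By (14) and (28), the squared distance from $x^k$ to this set eventually drops by at least $\rho(2-\rho)\|\dot r(x^k)\|^2$ per step. The distance thus decays geometrically, and it bounds $\|r^k-v\|$. So the rate is below one and $\sigma>0$.

By (28), the sequence

$$
\zeta^\star-\tilde\rho kv+(1-\tilde\rho\sigma)^kx
$$

is a run with parameter $\tilde\rho$. Its residual is $v+\sigma(1-\tilde\rho\sigma)^kx$, which proves (30). Moreover, $\sigma$ is a positive eigenvalue of one of the finitely many linear parts of $r$. Hence $\lambda(1)<1$ in case (a).

**Step 4: conclusion.** Take any run with parameter $\rho$. If its rate is at most $\max\{1-\frac\rho{4\kappa},\rho-1\}$, it obeys the bound in (8). Otherwise write the rate as $1-\rho\sigma$. Then (30) with $\tilde\rho=1$ gives $\sigma\ge1-\lambda(1)\ge\sigma_\star$. This proves (8).

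If $\lambda(1)>1-\frac1{4\kappa}$, then $\sigma_\star=1-\lambda(1)$, and there are PIPG runs with rates $1-\sigma$ for $\sigma$ arbitrarily close to $\sigma_\star$. Applying (30) to these runs gives $\lambda(\tilde\rho)\ge1-\tilde\rho\sigma_\star$ for all $\tilde\rho<2/(1+\sigma_\star)$. On this range $1-\tilde\rho\sigma_\star>\tilde\rho-1$, so (8) gives the reverse inequality. This proves (9). ∎
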